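# The Limit 3/2 of Local Search from Neighborhoods for Semi-supervised Graph 2-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised graph 2-clustering, the vertices of a graph are split into two clusters, and some vertices have prescribed clusters. The cost is the number of edges between clusters plus the number of non-edges inside them. Il'ev, Il'eva, and Morshinin obtained a 2-approximation by running steepest descent from the partitions given by vertex neighborhoods. We ask how much can be gained from these starting points by choosing the improving moves differently, or by moving many vertices at once.

For $n$-vertex graphs and moves of $o(n)$ vertices, the best possible guarantee is exactly $3/2$. More generally, let $\lambda n$ vertices be labeled and let a move involve up to $\beta n$ vertices, where $\beta\le(1-\lambda)/(5-2\lambda)$. Then some sequence of improving moves reaches the ratio
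$$1+\frac{1-\lambda-(3-\lambda)\beta}{(1+\lambda)(2-\lambda)}.$$
For positive rational $\lambda,\beta$ such that $(2-\lambda)/(\lambda+2\beta)$ is an integer at least 4, we construct instances on which no sequence does better. For single-vertex moves and every $\lambda\le2/5$ we determine the best ratio to within $\lambda^4/20$. Steepest descent does not reach the limit: its ratio can exceed $1.514$, however ties are broken.

**Keywords:** Graph clustering · Local search · Lower bound · Performance guarantee

## 1 Introduction

In graph clustering, edges record which objects are similar, and one looks for a partition that contradicts this information as little as possible. In the semi-supervised setting, the clusters of some objects are known in advance. A simple method for two clusters separates one vertex and its neighbors from the rest and then improves the partition by local search. This paper studies the limits of that method.

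All graphs are simple. A *cluster graph* is a disjoint union of complete graphs, whose vertex sets are the *clusters*. For graphs $G,M$ on a common vertex set, put $\rho(G,M)=|E(G)\,\Delta\,E(M)|$. We study the following problem from [10].

**SSGC$_2$ (Set Semi-supervised Graph 2-Clustering).** The input is a graph $G=(V,E)$ and disjoint nonempty sets $Z_1,Z_2\subset V$. A cluster graph $M$ on $V$ is *feasible* if it has two clusters, one containing $Z_1$ and the other containing $Z_2$. Find a feasible $M$ of minimum *cost* $\rho(G,M)$.

The case $|Z_1|=|Z_2|=1$ is called **SGC$_2$**. We write $n=|V|$ and denote the optimal cost by $\rho^*$. The vertices of $Z=Z_1\cup Z_2$ are *labeled*, and those of $F=V\setminus Z$ are *free*.

A *start* is a feasible solution built as follows. Choose a vertex $v$ and a cluster for it, which must be the prescribed one if $v\in Z$. Put the free neighbors of $v$ into this cluster and the remaining free vertices into the other one. A *$b$-move* transfers at most $b$ free vertices, each to the opposite cluster. A *$b$-descent* is a possibly empty sequence of $b$-moves, each of which strictly decreases the cost.

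In 2004, Bansal, Blum, and Chawla [2] showed that, without labels, the best neighborhood partition is a 3-approximation. In 2008, Coleman, Saunderson, and Wirth [4] lowered the factor to 2 by adding local search. Il'ev, Il'eva, and Morshinin gave another analysis [9] and in 2020 obtained the factor 2 for **SSGC$_2$** [10]. Their algorithm $\mathbf A_1$ runs a 1-descent from every start, always takes a move of largest gain, and returns the best local optimum found.

Approximation schemes for the unlabeled problem are due to Giotis and Guruswami [8] and to Karpinski and Schudy [11]. Our bounds therefore concern the local search method, not the complexity of the problem. For an unrestricted number of clusters, Cohen-Addad et al. [3] analyze local search that inserts whole clusters. In that setting, Fischer et al. [7] show that no choice of pivots brings neighborhood clustering without local search below the factor 3. We know of no published tight bound for neighborhood starts followed by local search.

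Let $\rho_b$ be the least cost reachable by *any* $b$-descent from *any* start. A lower bound on $\rho_b$ holds for every rule of selecting moves, whatever its running time. Put
$$\gamma(\lambda,\beta)=1+\frac{1-\lambda-(3-\lambda)\beta}{(1+\lambda)(2-\lambda)}.$$
We prove the following results.

- Every instance satisfies $\rho_1\le\frac32\rho^*$. With $\lambda=|Z|/n$ and $\beta=b/n\le(1-\lambda)/(5-2\lambda)$, it satisfies $\rho_b\le\gamma(\lambda,\beta)\rho^*$ (Theorem 1).
- The last bound is attained for positive rational $\lambda,\beta$ in this range whenever $(2-\lambda)/(\lambda+2\beta)$ is an integer at least 4 (Theorem 2).
- The constant $3/2$ is best possible already for **SGC$_2$**, even with moves of $o(n)$ vertices (Theorem 3).
- For label fraction $\lambda\le2/5$, the worst value of $\rho_1/\rho^*$ is within $\lambda^4/20$ of $\gamma(\lambda,0)$. It equals $\gamma(\lambda,0)$ if $2/\lambda$ is an integer (Theorem 4).
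- Algorithm $\mathbf A_1$ is not a $1.514$-approximation (Theorem 5).

We do not determine the exact ratio of $\mathbf A_1$, and we make no claim of sharpness for $\lambda>2/5$.

## 2 Limits of Local Search for Problem SSGC$_2$

### 2.1 Notation and Preliminary Lemmas

Fix a feasible solution $M$. As in [10], let $D$ be the graph on $V$ with edge set $E(G)\,\Delta\,E(M)$, so that $\rho(G,M)=|E(D)|$. We describe all solutions relative to $M$, which amounts to the switching used in [4].

Let $d(u)$ be the degree of $u$ in $D$. For $u\ne v$, put $s(u,v)=-1$ if $uv\in E(D)$ and $s(u,v)=1$ otherwise. Put $s(u,u)=0$ and
$$m(u)=s(u,V)=n-1-2d(u).$$
A set as an argument of $s$ or $m$ means summation over that set. In particular, $s(R,R)$ is a sum over ordered pairs.

For $R\subseteq F$, let $M_R$ be obtained from $M$ by moving the vertices of $R$. We identify $M_R$ with $R$ and write
$$f(R)=\rho(G,M_R)-\rho(G,M),\qquad \varphi_R(u)=m(u)-2s(u,R),\qquad R_v=N_D(v)\cap F.$$

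**Lemma 1.**

1. *The starts are the sets $R_v$ for $v\in V$ and the sets $F\setminus R_v$ for $v\in F$.*
2. *We have $f(R)=s(R,V\setminus R)=m(R)-s(R,R)$. Moving one free vertex $u$ changes the cost by $\varphi_R(u)$ if $u\notin R$, and by $-\varphi_R(u)$ if $u\in R$.*
3. *If every single-vertex move from a solution raises its cost by at least $b-1$, then no $b$-move improves it.*
4. *If $s(u,Z)=h$ for all $u\in F$, then for all $R\subseteq F$ and $u\in F$,*
$$f(F\setminus R)=f(R)+h(|F|-2|R|),\qquad \varphi_{F\setminus R}(u)=2h-\varphi_R(u).$$

*Proof.* 1. Suppose that $v$ is placed as in $M$. A free vertex $u\ne v$ shares its cluster in the start if and only if $uv\in E(G)$. It does so in $M$ if and only if $uv\in E(M)$. Hence $u$ is moved exactly when $uv\in E(D)$. The opposite placement of a free vertex $v$ reverses all free vertices.

2. Only the pairs between $R$ and $V\setminus R$ change their status, and each such pair $uv$ changes the cost by $s(u,v)$. The formulas for one move follow by subtraction.

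3. The change caused by moving a set $T$ differs from the sum of the individual changes only in the pairs inside $T$, by at most 2 per pair. So it is at least $|T|(b-1)-|T|(|T|-1)$, which is nonnegative for $|T|\le b$.

4. Use $f(R)=h|R|+s(R,F\setminus R)$ and $s(u,F)=m(u)-h$. ∎

To construct an instance, it suffices to give $D$ and a set $Z$ with $|Z|\ge2$. We split $Z$ into two nonempty parts, take any feasible $M$, and put $E(G)=E(D)\,\Delta\,E(M)$. Then $\rho^*\le|E(D)|$. If $\rho^*=0$, Lemma 1 applied to an optimal solution gives a start of cost zero. In our examples all starts have positive cost, so $\rho^*>0$.

The next lemma produces instances of **SGC$_2$**.

**Lemma 2.** *Let $D_0$ be a graph on $F$ and let $v_0\in F$. Form $D$ by adding a labeled vertex with neighborhood $N_{D_0}(v_0)$ and a labeled vertex with neighborhood $F\setminus N_{D_0}(v_0)$. Then $|E(D)|=|E(D_0)|+|F|$, and $s(u,Z)=0$ for all $u\in F$. The starts are the sets $N_{D_0}(v)$, $v\in F$, and their complements in $F$. Complementation preserves the costs of solutions and the gains of moves.*

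*Proof.* Each free vertex is adjacent to exactly one new vertex. Apply parts 1 and 4 of Lemma 1. ∎

### 2.2 Performance Guarantee of the Best Descent

Consider the following descent, guided by $M$.

**Procedure Shrink$(M,v,b)$.**

**Step 1.** Set $R=R_v$.

**Step 2.** While some $T\subseteq R$ satisfies $|T|\le b$ and $f(R\setminus T)<f(R)$, replace $R$ by $R\setminus T$.

**Step 3.** Return $R$.

**Lemma 3.** *Let the procedure return a set $R$ of size $x$ with $f(R)>0$. Then $x>b$ and*
$$f(R)\le x(x-b),\qquad m(R)\ge f(R)\Big(2+\frac{b-1}{x-b}\Big).$$

*Proof.* If $x\le b$, the whole set $R$ could be deleted, because $f(\emptyset)=0$. So $x>b$. Put $\sigma=s(R,R)\le x(x-1)$. Averaging $f(R)\le f(R\setminus T)$ over the $b$-element subsets $T$ of $R$ gives
$$f(R)\le\frac{x-b}{x}\,m(R)-\frac{(x-b)(x-b-1)}{x(x-1)}\,\sigma .$$
Substituting $m(R)=f(R)+\sigma$, we get $f(R)\le\sigma(x-b)/(x-1)$. This gives the first inequality. It also gives $m(R)\ge f(R)\big(1+\frac{x-1}{x-b}\big)$, which is the second. ∎

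The analysis in [10] uses one vertex of minimum degree in $D$. To obtain a sharp bound, we average over all vertices.

**Theorem 1.** *Consider an instance of **SSGC$_2$** and an integer $b\ge1$. Put $\lambda=|Z|/n$ and $\beta=b/n$. If*
$$\beta\le\frac{1-\lambda}{5-2\lambda},\tag{1}$$
*then $\rho_b\le\gamma(\lambda,\beta)\rho^*$. Moreover, every instance satisfies $\rho_1\le\gamma(\lambda,0)\rho^*\le\frac32\rho^*$.*

*Proof.* Let $M$ be optimal. We use only that no single move improves $M$, that is, $m(u)\ge0$ for $u\in F$.

Run Shrink$(M,v,b)$ for all $v\in V$, and let $\mu$ be the least value of $f$ on the returned sets. Then $\rho_b\le\rho(G,M)+\mu$. All factors in the statement are at least 1, so we may assume $\mu>0$. In particular, $\lambda<1$.

Put $r_v=|R_v|$. Let $r$ be the minimum and $\bar r$ the mean of these $n$ numbers. The set returned for $v$ lies in $R_v$, and $m\ge0$ on $F$. Thus Lemma 3 gives
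$$r>b,\qquad \mu\le r(r-b),\qquad m(R_v)\ge\mu\Big(2+\frac{b-1}{r_v-b}\Big)\quad(v\in V).\tag{2}$$

Define
$$\ell(x)=n-1-\frac{2x}{1-\lambda},\qquad g(x)=\frac{x(x-b)\,\ell(x)}{2x-b-1}.$$
We have $\sum_{u\in F}d(u)=n\bar r$ and $|F|=(1-\lambda)n$. By the Cauchy–Schwarz inequality,
$$\sum_{v\in V}m(R_v)=\sum_{u\in F}d(u)\big(n-1-2d(u)\big)\le n\bar r\,\ell(\bar r).$$
The last expression in (2) is convex in $r_v$. Summing it over $v$ therefore yields
$$\ell(\bar r)>0,\qquad \mu\le g(\bar r).\tag{3}$$
Counting the edges of $D$ that meet $F$, we also obtain
$$\rho(G,M)\ge\frac12\sum_{v\in F}r_v+\sum_{v\in Z}r_v\ge\frac n2(\bar r+\lambda r).\tag{4}$$

Now assume (1). The equation $\ell(x)=2x-b-1$ has the unique root
$$x_0=\frac{(1-\lambda)(n+b)}{2(2-\lambda)}.$$
Condition (1) says precisely that $2x_0\ge3b$. Direct substitution shows that
$$\gamma(\lambda,\beta)-1=\frac{2(x_0-b)}{(1+\lambda)n}.\tag{5}$$
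By (4) and (5), it suffices to prove
$$\mu\le(x_0-b)\,\frac{\bar r+\lambda r}{1+\lambda}.\tag{6}$$

If $r\le x_0$, then (6) follows from $\mu\le r(r-b)$ and $r\le\bar r$.

Let $r>x_0$. On $[x_0,\bar r]$ we have $0<\ell(x)\le2x-b-1$. The logarithmic derivative of $g(x)/(x+\lambda x_0)$ on this interval equals
$$\frac{\lambda x_0}{x(x+\lambda x_0)}+\frac1{x-b}-\frac{2}{(1-\lambda)\ell(x)}-\frac2{2x-b-1}.$$
Since $1/(1-\lambda)\ge1+\lambda$ and $2x\ge3b$, it is at most
$$\Big(\frac\lambda x-\frac{2\lambda}{2x-b}\Big)+\Big(\frac1{x-b}-\frac4{2x-b}\Big)\le0 .$$
As $g(x_0)=x_0(x_0-b)$, inequality (3) gives
$$\mu\le g(\bar r)\le(x_0-b)\,\frac{\bar r+\lambda x_0}{1+\lambda}.$$
This implies (6).

It remains to prove the last assertion, so let $b=1$. If (1) holds, use $\gamma(\lambda,\beta)\le\gamma(\lambda,0)\le3/2$. If (1) fails, then $|F|\le4$. Now (2) gives $\bar r\ge2$, whereas (3) gives $\bar r<|F|/2\le2$. So $\mu>0$ is impossible in this case. ∎

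**Remark 1.** The descent in Theorem 1 is guided by an optimal solution. For $b=1$, a polynomial-time rule attains the same bounds up to a factor $1+\varepsilon$, for any fixed $\varepsilon>0$. It computes a $(1+\varepsilon)$-approximate solution, improves it to a local optimum, and uses the result as $M$. This rule has no practical advantage over its guide. It shows that restricting attention to efficient rules cannot raise the limit $3/2$.

The guide is obtained by the two-cluster argument of [8], which carries over to labels as follows. Let $n\ge4$ and fix $0<\delta\le1/16$. The cost is a quadratic polynomial in at most $n$ Boolean variables, with coefficients $O(n^{2-i})$ in degree $i$. By [1], such a polynomial can be minimized within an additive error $\delta^2n^2$ in polynomial time. This suffices if $\rho^*\ge\delta n^2$.

Otherwise, relative to an optimal solution, some start $R$ has $|R|\le2\rho^*/n$. We try all starts. Move simultaneously all free vertices whose individual moves improve $R$, obtaining $R'$. Each $u\in R'$ has $\varphi_R(u)\le0$, hence $m(u)\le4\rho^*/n$ and $d(u)\ge n/4$. Therefore $|R'|\le8\rho^*/n$ and $f(R')\le m(R')+|R'|^2\le96\delta\rho^*$.

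### 2.3 Lower Bounds for All Descents

For $q\ge4$, let $H_q$ be the graph on $\mathbb Z_4\times\{1,\dots,q\}$ in which $(i,x)$ is adjacent to $(i\pm1,x)$ and to all $(i+2,y)$ with $y\ne x$. Put $\kappa=q+1$.

We claim no novelty for these graphs. The graph $H_4$ is the Clebsch graph, and the family is modeled on the large complete caps of Davydov and Tombak [5]. Graphs with the properties in the next lemma are studied by Razborov [6].

**Lemma 4.** *The graph $H_q$ is $\kappa$-regular and triangle-free. Any two nonadjacent vertices have at least two common neighbors.*

*Proof.* By symmetry, consider $(0,x)$. Its neighbors are $(1,x)$, $(3,x)$, and $(2,y)$ for $y\ne x$. They are pairwise nonadjacent. It shares the neighbors $(\pm1,x)$ with $(2,x)$. For $y\ne x$, it shares $q-2$ neighbors with $(0,y)$, and it shares $(\mp1,x)$ and $(2,y)$ with $(\pm1,y)$. ∎

**Construction.** Choose integers $L\ge L'\ge1$ and multiples $t>0$, $z\ge0$ of $L$. Put $\theta=L'/L$.

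1. Replace every vertex of $H_q$ by a *class* of $L$ groups. Each group has $t/L$ free and $z/L$ labeled vertices.
2. For every edge of $H_q$, choose an $L'$-regular bipartite graph between the groups of the two classes.
3. Join two vertices in $D$ if their groups are adjacent and at least one of the two vertices is free.
4. If $z=0$, add two labeled vertices as in Lemma 2.

Before step 4, the number of edges is
$$2q\kappa\theta t(t+2z).\tag{7}$$
Define the integer
$$b=2\kappa\theta t-(4q-2\kappa\theta)(t+z).\tag{8}$$
Every free vertex $u$ has the same values $m=m(u)$ and $h=s(u,Z)$, namely
$$m=2\kappa\theta t-b-1,\qquad h=(4q-2\kappa\theta)z=(4\kappa\theta-4q)t-b\ge0 .$$

For a vertex $v$ of a class, let $U_v$ be the set of free vertices in the $\kappa$ adjacent classes. It is independent in $D$ and has size $\kappa t$. Its subset $R_v$ has $\theta t$ vertices in each of these classes.

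**Lemma 5.** *Let $b\ge1$ and $R_v\subseteq R\subseteq U_v$. In each of the solutions $R$ and $F\setminus R$, moving one free vertex that is not in $U_v\setminus R$ raises the cost by at least $b-1$. Moreover,*
$$f(F\setminus R)\ge f(R)\ge f(U_v)=\kappa t\big((2\theta-1)\kappa t-b\big).\tag{9}$$

*Proof.* For $u\in R$, independence gives
$$-\varphi_R(u)=2(|R|-1)-m\ge b-1 .$$

Let $w\in F\setminus U_v$. By Lemma 4, the class of $w$ is adjacent to at least two of the classes forming $U_v$. In each of these two classes, $R$ has at least $\theta t$ vertices, and at most $(1-\theta)t$ of them are nonadjacent to $w$. Each of the two therefore contributes at most $(2-3\theta)t$ to $s(w,R)$. Each of the other $\kappa-2$ classes contributes at most $t$. Thus $s(w,R)\le(\kappa+2-6\theta)t$. Using $q=\kappa-1$, we obtain
$$\varphi_R(w)-2h\ge b-1+(6\kappa-12)(1-\theta)t\ge b-1 .$$

By Lemma 1, moving $u$ or $w$ in the solution $R$ changes the cost by $-\varphi_R(u)$ or $\varphi_R(w)$, respectively. In the solution $F\setminus R$ the changes are $2h-\varphi_R(u)$ and $\varphi_R(w)-2h$. Since $h\ge0$, all four are at least $b-1$.

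The first inequality in (9) follows from Lemma 1 and $|R|\le\kappa t\le|F|/2$. Finally, $f(R)=|R|(m+1-|R|)$. This decreases with $|R|$ in our range, because $|R|\ge\kappa\theta t>(m+1)/2$. ∎

**Theorem 2.** *Let $\lambda,\beta$ be positive rationals such that $q=(2-\lambda)/(\lambda+2\beta)$ is an integer at least 4. There are arbitrarily large instances of **SSGC$_2$** with $|Z|=\lambda n$ and integral $b=\beta n$ in which no start admits an improving $b$-move and*
$$\rho_b\ge\gamma(\lambda,\beta)\rho^*.$$
*Equality holds under condition (1), which is automatic for $q\ge5$.*

*Proof.* Use the construction with $L=L'=1$ and $z/(t+z)=\lambda$. Then $n=4q(t+z)$, and (8) gives
$$b=4t-(2q-2)z=\frac{2-(q+1)\lambda}{2q}\,n=\beta n\ge1 .$$
Here $R_v=U_v$ for all $v$. By Lemma 5 and part 3 of Lemma 1, no start admits an improving $b$-move. Hence (7) and (9) give
$$\frac{\rho_b}{|E(D)|}=1+\frac{\kappa t-b}{2q(t+2z)}=1+\frac{2(\kappa t-b)}{(1+\lambda)n}.$$
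We have $\ell(\kappa t)=m=2\kappa t-b-1$, so $x_0=\kappa t$. By the identity (5), the displayed ratio is $\gamma(\lambda,\beta)$. The inequality now follows from $\rho^*\le|E(D)|$.

Under (1), Theorem 1 gives equality. For $q\ge5$ we have $2x_0\ge12t\ge3b$, so (1) holds. ∎

For example, $q=5$, $t=3$, $z=1$ gives an instance with 80 vertices, 20 of them labeled, in which $\rho^*=900$ and $\rho_4=1152$.

**Theorem 3.** *For every $\varepsilon>0$ there are $\beta>0$ and arbitrarily large instances of **SGC$_2$** with*
$$\rho_{\lfloor\beta n\rfloor}\ge\Big(\frac32-\varepsilon\Big)\rho^*.$$

*Proof.* Take $\theta=1$ and $z=0$. Then $n=4qt+2$ and $b=4t\ge n/(q+1)$. As above, no start admits an improving $b$-move. By (7), (9), and Lemma 2,
$$\frac{\rho_b}{\rho^*}\ge1+\frac{\kappa(q-3)t^2}{2q\kappa t^2+4qt}\longrightarrow\frac32-\frac3{2q}\qquad(t\to\infty).$$
Choose $q\ge4$ with $3/(2q)<\varepsilon$, and put $\beta=1/(q+1)$. ∎

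The two labeled vertices affect neither $f$ nor the gains of moves. Omitting them, and taking $M$ with clusters of equal size, gives the lower bound $3/2$ for the unlabeled method of [4] as well.

We now allow an arbitrary label fraction up to $2/5$. Let $c(\lambda)$ be the supremum of $\limsup\rho_1/\rho^*$ over all sequences of instances with $\rho^*>0$ and $|Z|/n\to\lambda$.

**Theorem 4.** *For $0\le\lambda\le2/5$,*
$$\frac{3-\lambda^2}{(1+\lambda)(2-\lambda)}-\frac{\lambda^4}{20}\le c(\lambda)\le\frac{3-\lambda^2}{(1+\lambda)(2-\lambda)}.$$
*The upper bound is exact if $\lambda=0$ or $2/\lambda$ is an integer.*

*Proof.* The right-hand side is $\gamma(\lambda,0)$, so Theorem 1 gives the upper bound. Theorem 3 settles $\lambda=0$. For $\lambda>0$, put
$$\kappa=\lfloor2/\lambda\rfloor\ge5,\qquad q=\kappa-1,\qquad \theta_0=\frac{2q}{\kappa(2-\lambda)}\le1 .$$

Use the construction with rational $\theta\in[\theta_0,1]$ and rational $\lambda'=z/(t+z)\in(0,\lambda)$. Let $(\theta,\lambda')$ tend to $(\theta_0,\lambda)$. By (8),
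$$b=2(t+z)\big(\kappa\theta(2-\lambda')-2q\big).$$
Thus $b$ is a positive integer and $b/t\to0$.

By Lemma 5, a 1-descent from $R_v$ stays among the sets $R$ with $R_v\subseteq R\subseteq U_v$. A 1-descent from $F\setminus R_v$ stays among their complements. So (9) applies to every reachable solution. Together with (7), it gives
$$c(\lambda)-1\ge\frac{\kappa(2\theta_0-1)(1-\lambda)}{2q\theta_0(1+\lambda)}=\bigg(1-\Big(\frac1{\theta_0}-1\Big)^2\bigg)\frac{1-\lambda}{(1+\lambda)(2-\lambda)}.$$

If $2/\lambda$ is an integer, then $\theta_0=1$ and the two bounds coincide. In general, $\kappa>2/\lambda-1$ implies
$$0\le\frac1{\theta_0}-1=\frac{2-\kappa\lambda}{2(\kappa-1)}\le\frac{\lambda^2}{4(1-\lambda)}.$$
The loss is therefore at most $\lambda^4/\big(16(1-\lambda^2)(2-\lambda)\big)$, which is at most $\lambda^4/20$ for $\lambda\le2/5$. ∎

In particular, $c(1/5)=37/27$, $c(1/3)=13/10$, and $c(2/5)=71/56$.

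### 2.4 A Stronger Lower Bound for Algorithm $\mathbf A_1$

By Theorem 1, every instance has a descent that reaches the ratio $3/2$. In the next example a small set of vertices offers larger immediate gains and leads steepest descent away from all such descents.

**Theorem 5.** *There are arbitrarily large instances of **SGC$_2$** on which algorithm $\mathbf A_1$ returns a solution of cost greater than $1.514\,\rho^*$, however ties are broken.*

*Proof.* Take an integer $y\ge2$, and put $p=51y$ and $t=3y+3$. Let $F$ consist of disjoint sets $P_i$ of size $p$ and $Q_i$ of size $t$, for $i\in\mathbb Z_4$. Divide $Q=\bigcup_iQ_i$ into *pairs* by matching $Q_0$ with $Q_2$ and $Q_1$ with $Q_3$. The graph $D_0$ consists of

- a $(p-y)$-regular bipartite graph between $P_0$ and $P_2$, and one between $P_1$ and $P_3$;
- all edges between $P_i$ and $Q_{i+2}$, for each $i$;
- all edges inside $Q$, except that the two vertices of a pair are not joined.

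Add two labeled vertices as in Lemma 2. Then
$$|E(D)|=2p(p-y)+4pt+8t^2+4p.\tag{10}$$
Also, $m(u)+1$ equals $2(p+t+y)$ on the sets $P_i$ and $2p-4t+4$ on $Q$. By Lemma 2 and the cyclic symmetry of the description, it suffices to follow the runs from $R_v$ with $v\in P_0\cup Q_0$.

*Scores.* For a current solution $R$, put
$$\psi(u)=\frac{m(u)+1}{2}-|R|+2|N_D(u)\cap R|.$$
The *score* of $u$ is the integer $\psi(u)$ if $u\in R$, and $-\psi(u)$ otherwise. By Lemma 1, moving $u$ decreases the cost by twice its score plus 1. So the algorithm moves a vertex of maximum score as long as that score is nonnegative.

Suppose $R\subseteq P_2\cup Q$. Write
$$j=|P_2\setminus R|,\qquad w_i=|R\cap Q_i|,\qquad w=\sum_i w_i,\qquad a=2t-j-w.$$
For $u\in Q$, let $\pi(u)\in\{0,1,2\}$ be the number of vertices of its pair that lie in $R$. Since $|R|=p-j+w$, we obtain the following values.

| Location of $u$ | $\psi(u)$ |
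|---|---|
| $P_0$ | at least $t+y+j-w+2(p-y-j)$ |
| $P_i$, $i=1,2,3$ | $t+y+j-w+2w_{i+2}$ |
| $Q_0$ | $-a+2-2\pi(u)+2(p-j)$ |
| $Q\setminus Q_0$ | $-a+2-2\pi(u)$ |

A pair is *split* if exactly one of its vertices lies in $R$. Call $R$ *trapped* if $R\subseteq P_2\cup(Q\setminus Q_0)$, $j\le y$, and at most one pair in $Q_1\cup Q_3$ is split.

*Every run reaches a trapped set.* For $v\in P_0$, the start consists of $Q_2$ and $p-y$ vertices of $P_2$, so it is trapped.

For $v\in Q_0$, the start is $P_2\cup Q$ without the pair of $v$. As long as the only moves have been removals from $Q_0$, we have $j=0$, $w=w_0+3t-1$, and $-2t\le a\le0$. By the table, each vertex of $R\cap Q_0$ then has score at least $2p-2$. Every other free vertex has score at most $4t<2p-2$. Thus the algorithm first removes all of $R\cap Q_0$, and the resulting set is trapped.

*A trapped set remains trapped.* We check all moves that could violate the definition.

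- On $P_0\cup Q_0$ we have $\psi\ge2(p-y-t-1)>0$. None of these vertices is added.
- On $P_1\cup P_3$ we have $\psi=y+j+(t-w_2)\pm(w_3-w_1)\ge y-1>0$. None of these vertices is added either.
- A vertex of $R\cap P_2$ has score $a-t+y+2j\le a-3$. If this is nonnegative, then $w<2t$, so some vertex of $Q\setminus Q_0$ lies outside $R$. That vertex has score at least $a-2$. Hence no vertex of $P_2$ is removed.
- Suppose that a pair in $Q_1\cup Q_3$ is split. Its vertices have scores $a$ and $-a$. Vertices of unsplit pairs in $Q_1\cup Q_3$ have score $a-2$ or $-a-2$. Hence a second such pair is never split.

*Trapped sets are expensive.* Let $R$ be trapped. It spans at least $w(w-2)/2$ edges of $D$, so Lemma 1 gives
$$\begin{aligned}
f(R)&\ge2(p-j)(p+t+y)+w(2p-4t+4)-(p-j+w)^2+2w(w-2)\\
&=(p-j)(p+2t+2y+j)+w^2-2w(2t-j)\\
&\ge(p-j)(p+2t+2y+j)-(2t-j)^2\\
&=p^2+2p(t+y)-4t^2+2j(t-y-j).
\end{aligned}$$
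The last term is nonnegative because $j\le y$. Every run therefore ends with $f(R)\ge2973y^2-O(y)$. By (10), $\rho^*\le|E(D)|=5784y^2+O(y)$. The ratio of the returned cost to $\rho^*$ is at least
$$1+\frac{2973}{5784}-O(1/y),$$
which exceeds $1.514$ for all sufficiently large $y$. ∎
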